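# A phase transition for the stability function of the random assignment problem with the Σ-MINMAX criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $n\times n$ assignment problem with independent weights, uniform on $[0,n]$. The criterion is the sum of the $\lfloor\alpha n\rfloor$ largest weights of a solution, where $0<\alpha<1$ is fixed. For a small fixed norm $p$ of perturbations and $n\to\infty$, with high probability the stability function of every optimal solution has order $p^{3/2}$ if $\alpha>\alpha_c$, order $p^{9/5}$ if $\alpha=\alpha_c$, and order $p^2$ if $\alpha<\alpha_c$. Here $\alpha_c=2-\frac83\ln2$. The accuracy function has the same orders up to a logarithmic factor. The Aldous–Percus scaling exponent, measured on the edges that enter the criterion, equals $3$, $9/4$ and $2$ in the three cases.

**Keywords:** stability and accuracy functions, Σ-MINMAX criterion, random assignment, scaling exponent, phase transition.

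## 1. Introduction

The stability radius of an optimal solution is often tiny, so one needs to know how quickly the solution deteriorates beyond it. Libura (1999) measured this by the stability and accuracy functions. Libura and Nikulin (2004) extended them to several criteria, including the Σ-MINMAX criterion, the sum of the $k$ largest weights. This paper determines how these functions grow in a large random problem, and how the growth depends on $k$.

For linear criteria, Aldous and Percus (2003) asked a dual question: what does it cost to change a proportion $d$ of an optimal solution? Nonrigorous analysis and simulations gave $d^3$ for matchings and tours, and $d^2$ for spanning trees. They suggested that this exponent sorts optimization problems into a few universality classes. The exponent for spanning trees was proved by Aldous, Bordenave and Lelarge (2008). Chatterjee and Ray (2024) obtained qualitative stability results, and Friedlander (2026) studied the stability radius under Gaussian noise. We know of no earlier result on such exponents for the Σ-MINMAX criterion.

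We show that the random Σ-MINMAX assignment problem belongs to both classes, depending on $k/n$. At an explicit critical point it has a third exponent, $9/4$.

The reason is that the criterion makes all edges below a threshold $\theta$ free. For $\theta<3$ the tight edges of a dual solution form critical branching trees with finite variance. For $\theta>3$ they drain into a giant core of free edges. At $\theta=3$ the branching is critical with heavy tails.

We use the objective method of Aldous (1992, 2001). The exploration of almost tight edges is inspired by the "reasonable moves" of Wästlund (2012). A related dual tree for the linear problem appears in Mordant (2026). The core is analogous to that of Karp and Sipser (1981).

Section 2 states the results, and Section 3 constructs the limit problem. Sections 4 and 5 prove upper and lower bounds for it. Section 6 returns to finite problems and treats lexicographic optima. Section 7 gives examples.

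## 2. Stability and accuracy functions of an optimal assignment

Let $E$ be the edge set of $K_{n,n}$, whose vertices are called rows and columns, and let $T$ be the family of perfect matchings. The weights $c(e)$ are independent and uniform on $[0,n]$. Fix $0<\alpha<1$ and put $k=\lfloor\alpha n\rfloor$. Let $q(t)$ be the set of the $k$ heaviest edges of $t\in T$, and let $f(c,t)$ be their total weight. We write $\otimes$ for the symmetric difference.

For a solution $t^0$ minimizing $f(c,\cdot)$, put $\varepsilon(c',t^0)=f(c',t^0)/\min_tf(c',t)-1$. The stability and accuracy functions are
$$S(t^0,p)=\max_{|c'(e)-c(e)|\le p}\varepsilon(c',t^0),\qquad A(t^0,\delta)=\max_{|c'(e)-c(e)|\le\delta c(e)}\varepsilon(c',t^0),$$
where the constraints are imposed on all edges. These are the functions of Libura and Nikulin (2004) for one criterion, except that $p$ may exceed the smallest weight. Our results hold whether or not $c'$ is required to be positive.

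We also put
$$\sigma(t)=\frac{f(c,t)-f(c,t^0)}n,\qquad \mathcal E(t^0,d)=\min\{\sigma(t):\ |q(t^0)\setminus q(t)|\ge dn\}.$$
Let $\alpha_c=2-\frac83\ln2$ and
$$(\gamma,\nu)=\begin{cases}(3/2,\ 3)&\text{if }\alpha>\alpha_c,\\ (9/5,\ 9/4)&\text{if }\alpha=\alpha_c,\\ (2,\ 2)&\text{if }\alpha<\alpha_c.\end{cases}$$
Thus $\gamma=\nu/(\nu-1)$. "With high probability" (w.h.p.) refers to $n\to\infty$.

**THEOREM 2.1** *For every $\alpha\in(0,1)$ there are $C,p_0>0$ with the following property. For fixed $p,\delta,d\in(0,p_0)$, w.h.p. every optimal solution $t^0$ satisfies*
$$C^{-1}p^\gamma\le S(t^0,p)\le Cp^\gamma,$$
$$C^{-1}\delta^\gamma\le A(t^0,\delta)\le C\big(\delta\ln(1/\delta)\big)^\gamma,$$
$$C^{-1}d^\nu\le\mathcal E(t^0,d)\le Cd^\nu.$$

Formula (4) of Libura and Nikulin (2004) does not cancel the edges common to two solutions. For the Σ-MINMAX criterion it is only an upper bound, of order $p$ in this model. We use only their definitions.

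The proof of Theorem 2.1 occupies Sections 3–6. We first relate $\alpha$ to a threshold $\theta>0$. For $\theta\le3$ put $v_-=v_+=\sqrt{1+\theta}-1$. For $\theta>3$ define $v_-<1<v_+$ by
$$v_-e^{-v_-}=v_+e^{-v_+},\qquad v_-+v_++v_-v_+=\theta.$$
Put
$$\Phi(\theta)=\frac2\theta\Big(v_-(2+v_+)-(1+\theta)\ln(1+v_-)\Big).\tag{1}$$

**LEMMA 2.1** *The function $\Phi$ is well defined and maps $(0,\infty)$ onto $(0,1)$. It has a continuous negative derivative, and $\Phi(3)=\alpha_c$.*

*Proof.* For $\theta\le3$ we have $\Phi=2-(1+1/\theta)\ln(1+\theta)$. Hence $\Phi(0+)=1$ and $\Phi'=(\ln(1+\theta)-\theta)/\theta^2<0$.

For $\theta>3$ put $h=(v_+-v_-)/2$. The first equation gives $v_-v_+=(h/\sinh h)^2<1$, and differentiation gives
$$\frac{d\theta}{dv_+}=\frac{(v_-+v_+)(1-v_-v_+)}{v_+(1-v_-)}>0,\qquad \frac d{d\theta}\frac{\theta\Phi}2=\frac{v_-}{v_-+v_+}-\ln(1+v_-)<0.$$
So $v_\pm$ are unique, and $\theta\Phi$ decreases to its limit $0$ at infinity. The derivatives from the two sides agree at $\theta=3$. ■

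The threshold belonging to $\alpha$ is $\theta=\Phi^{-1}(\alpha)$. The three values of $(\gamma,\nu)$ therefore correspond to $\theta<3$, $\theta=3$ and $\theta>3$.

## 3. The limit problem

Fix $\theta>0$ and give each edge the *cost* $\xi(e)=(c(e)-\theta)^+$. An edge is *free* if $\xi(e)=0$ and *active* otherwise. Constants $C$, and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\theta$.

### 3.1. A distributional equation

For $u\in[0,1]$ put
$$\bar u=\frac{1-u}{1+\theta u},\qquad \Delta(u)=1-\theta^2u\bar u.$$
The map $u\mapsto\bar u$ is an involution. It exchanges the points $u_\pm=v_\pm/\theta$. The function $\Delta$ decreases up to the fixed point $u_0$ and then increases, with minimum $1-(\sqrt{1+\theta}-1)^2$. It is positive outside $(u_-,u_+)$ except when $\theta=3$, where $\Delta(u)=(1-3u)^2/(1+3u)$.

For $U$ uniform on $[0,1]$, let
$$X=\int_U^{u_0}\mathbf 1\{w\notin(u_-,u_+)\}\frac{\Delta(w)}{w(1-w)}\,dw.$$
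Put $F(x)=\mathbf P(X>x)$ and $G=-\ln F$. The variable $X$ has an atom, at $0$, exactly when $\theta>3$. Elsewhere it has density $\varphi=FG'$.

The involution reverses the sign of $dw/(w(1-w))$. So for $x\ne0$ and $u=F(x)$,
$$F(-x)=\bar u,\qquad G'(x)=\frac{1-u}{\Delta(u)}=\theta\varphi(-x)+F(-x).\tag{2}$$
The jump of $G$ at $0$ is $\ln(v_+/v_-)=v_+-v_-=\theta\,\mathbf P(X=0)$. Integrating (2) gives
$$G(x)=\theta\,\mathbf P(X\ge-x)+\int_{-x}^\infty F.\tag{3}$$

We write $\Delta(x)$ for $\Delta(F(x))$ when $x$ is a value of $X$. The definition of $X$ gives
$$\Delta\asymp1,\qquad\varphi(x)\asymp e^{-|x|},\qquad G'(x)\asymp\min(1,e^x),$$
except when $\theta=3$ and $|x|\le1$. In that case
$$\Delta\asymp|x|^{2/3},\qquad\varphi\asymp G'\asymp|x|^{-2/3}.\tag{4}$$

If $X'$ is an independent copy of $X$, then
$$\mathbf E(X+X')^+=\int F(x)F(-x)\,dx=2\int_0^{u_-}\frac{\Delta(u)}{1+\theta u}\,du=\Phi(\theta).$$
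Put $L=L(\theta)=\frac12\mathbf E\big[((X+X')^+)^2\big]$.

### 3.2. A matching and its dual solution

The local limit of $(K_{n,n},c)$ is the Poisson weighted infinite tree (see Aldous and Steele, 2004). Its vertices are alternately rows and columns. The costs of the edges from a vertex to its children form a Poisson process of intensity $\rho=\theta\delta_0+\mathrm{Leb}_{(0,\infty)}$.

All random structures on the tree are jointly unimodular with the weights, that is, they obey the mass transport principle (see Aldous and Lyons, 2007). We write $\langle h\rangle$ for the expected sum of $h$ over the edges at the root. The *density* of an edge set $B$ is $\langle\mathbf 1_B\rangle$. Densities of other objects are likewise counted per row.

By (3), the points $\xi_i-X_i$ form a Poisson process with mean function $G$, and their minimum has the law of $X$. The construction of Aldous (2001) therefore gives messages satisfying
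$$X(v\to v')=\min_{w\sim v,\ w\ne v'}\big(\xi(vw)-X(w\to v)\big).$$
The subtrees of the children of the root, with their inward messages, are independent copies of the whole tree. Likewise, the two sides of a typical edge are independent of each other and of its cost.

Call $\xi(vw)-X(w\to v)$ the *value* of the edge $vw$ at $v$. The values at the root form a Poisson process with mean function $G$. So ties occur only at $0$, and only when $\theta>3$.

Call $vw$ *strict* if $\xi(vw)<X(v\to w)+X(w\to v)$. This holds exactly when $vw$ has the unique smallest value at $v$, and equally at $w$. Thus the strict edges form a matching, which is perfect when $\theta\le3$.

For $\theta>3$, the uncovered vertices and their edges of value $0$ form the *core*. Its edges are free. Its components are unimodular Galton–Watson trees whose degrees are Poisson$(v_+-v_-)$ conditioned to be at least $2$.

This tree is the local limit of a uniform random graph with minimum degree at least $2$ and a suitable fixed average degree above $2$. W.h.p. such a graph has a matching covering all but a vanishing fraction of its vertices (Frieze and Pittel, 2004). A subsequential limit gives a unimodular perfect matching of the core.

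Let $M$ consist of the strict edges and this matching, and let $M^+$ be the set of its active edges. An active edge of cost $\xi$ lies in $M$ with probability $\mathbf P(X+X'>\xi)$. Hence $M^+$ has density $\Phi(\theta)$, and $\langle\xi\mathbf 1_M\rangle=L$.

The *label* of a column is its smallest value. The label of a row is its second smallest value, counted with multiplicity. Away from $0$ these labels have densities $\varphi$ and $\varphi G$, respectively. For an edge between a row of label $y$ and a column of label $z$, put $r=\xi-y-z$.

On a strict edge the row sends the message $y$, so $r=0$. On any other edge the column sends $z$, and $\xi-z\ge y$. Thus $r\ge0$ everywhere, and $r=0$ on $M$.

A *plan* $\pi$ is a fractional perfect matching of the tree. By mass transport,
$$\operatorname{ex}(\pi):=\langle\xi\pi\rangle-L=\langle r\pi\rangle\ge0.\tag{5}$$

Direct the edges of $M$ from columns to rows, and all other edges from rows to columns. An arc is *tight* if $r=0$ and *loose* otherwise. A vertex with nonzero label has exactly one outgoing tight arc. For $\theta>3$, all tight arcs leaving a vertex of label $0$ are free and end at label $0$.

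**LEMMA 3.1**

*(a) A typical loose arc arises from two independent trees, rooted at a row of label $y$ and a column of label $z$. Their roots are joined by an edge of intensity $\rho(d\xi)\mathbf 1\{\xi>y+z\}$. Joining preserves these two labels. If $\theta\le3$, it preserves all labels and the matching on both sides.*

*(b) The labels on the tight path from the root, or from the head of a typical loose arc, form a Markov chain until they reach $0$. From label $x$, with probability*
$$\kappa(x)=\frac{F(-x)}{G'(x)}=\frac{\Delta(x)}{1+\theta F(x)}$$
*the next arc is active, and the next label has the law of $X$ given $X>-x$. Otherwise the arc is free and the next label is $-x$.*

*(c) Let $\theta\le3$. Exploration against the direction of the arcs is the following branching process.*

- *The arcs entering a column of label $z$ form a Poisson process. Tight arcs have intensity $\rho(d\xi)G(y)F(y)$, where the row label is $y=\xi-z$. Loose arcs have intensity $\rho(d\xi)\varphi(y)G(y)\,dy$ on $y<\xi-z$.*
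- *A row of label $y$ has one entering arc. Its cost has law $\rho(d\xi)F(\xi-y)/G(y)$, and it comes from a column of label $\xi-y$.*

*Given the label of the root, this process is independent of the path in (b). Given that path, the additional arcs entering its columns start independent processes of the same kind.*

*Proof.* (a) The joining edge is loose exactly when its value $\xi-z$ at the row exceeds $y$. In that case neither root changes its label.

For $\theta\le3$ we proceed away from the new edge. Suppose that $v$ keeps its label and its partner, and let $w$ be a child of $v$. If the arc is directed from $w$ to $v$, the message from $v$ to $w$ equals the label of $v$. So no value at $w$ changes. Otherwise the label of $w$ is the minimum of the values of its children. Its partner is $v$ if $w$ is a row, and the minimizing child if $w$ is a column. Neither changes.

(b) The successor of the root is the child whose edge has value $x$. The two terms on the right of (2) are the intensities of free and active edges with this value. The label of this child equals its inward message. Its successor is its own minimizing child, so the argument repeats.

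(c) Given the label $z$ of a column, its children of value above $z$ form a Poisson process. Such a row receives the value $\xi-z$ from the column. The arc is tight when exactly one child of the row has a smaller value, which has probability $G(\xi-z)F(\xi-z)$. It is loose when the second smallest child value $y$ is below $\xi-z$, and this value has density $\varphi G$.

In both cases the partner of the row is a child conditioned to have value below $y$. For that column this means having no child value below $\xi-y$, which restores the initial situation. The independence statements hold because disjoint ranges of values are involved. ■

The next two sections prove the following result.

**THEOREM 3.1** *(a) Every unimodular perfect matching $M'$ satisfies*
$$\langle\mathbf 1_{M^+\otimes M'^+}\rangle\lesssim\operatorname{ex}(M')^{1/\nu}.$$
*(b) For every sufficiently small $\lambda>0$ there is a plan $\pi$ with*
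$$\operatorname{gain}_\lambda(\pi):=\lambda\langle\mathbf 1_{M^+}(1-\pi)\rangle-\operatorname{ex}(\pi)\gtrsim\lambda^\gamma.$$

For $\theta\le3$ it is convenient to put $\mu=1$ if $\theta<3$ and $\mu=4$ if $\theta=3$. Then $\nu=2+1/\mu$ and $\gamma=(2\mu+1)/(\mu+1)$.

## 4. Upper bounds

Let $\theta\le3$ and $0<s\le1$. Call an arc *cheap* if $r\le s$. A vertex has *level $i$* if some directed cheap path with at least $i$ active arcs ends at it.

Let $a_i(z)$ be the probability that a column of label $z$ has level $i$. Let $b_i(y)/G(y)$ be the same probability for a row. Both functions are nonincreasing in $i$. Put
$$\eta_i=\sup_{x\ne0}\frac{\max(a_i(x),b_i(x))}{G'(x)}.$$

**LEMMA 4.1** *For $i\ge3$ we have $\eta_i\lesssim s+i^{-\mu}$.*

*Proof.* Define the operators
$$R_0h(x)=\theta h(-x),\qquad R_+h(x)=\int_{-x}^\infty h,\qquad Wh(x)=\int_{x-s}^x\varphi h.$$
By Lemma 3.1(c), $a_0=1$, $b_0=G$, and
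$$\begin{aligned}b_{l+1}&=R_0(Fa_{l+1})+R_+(Fa_l),\\ -\ln(1-a_{l+1})&=R_0(Fb_{l+1})+R_+(Fb_l)+J,\end{aligned}\tag{6}$$
where $J=R_0Wb_{l+1}+R_+Wb_l$ is the contribution of loose arcs.

*Step 1: the initial bound.* Since $Fb_0+Wb_0\lesssim(1+|x|)e^{-|x|}$, we have $a_1(x)\lesssim(1+|x|)e^x$ for $x<0$. So $Fa_1$ is integrable and $b_2$ is bounded. Together with $b_2\le G$ this gives $b_2\lesssim\min(1,e^x)$. Then (6) gives the same bound for $a_3$. Hence $\eta_3\lesssim1$.

Now fix $i\ge3$, put $\eta=\eta_i$, and suppose that $\eta\ge C_1s$ for a large constant $C_1$. We show that
$$\eta_{i+4}\le\eta\,(1-\eta^{1/\mu}/C).\tag{7}$$
Iterating (7) proves the lemma.

For $l\ge i$ put $A_l=1-a_l/(\eta G')$ and $B_l=1-b_l/(\eta G')$. These functions take values in $[0,1]$ and are nondecreasing in $l$. The first line of (6) becomes
$$B_{l+1}(x)=(1-\kappa(x))A_{l+1}(-x)+\kappa(x)\,\mathbf E[A_l(X)\mid X>-x].\tag{8}$$

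Substitute the first line of (6) into the second, and use $-\ln(1-a)\ge a+a^2/2$. With $u=F(x)$ and $a=a_{l+1}(x)$ we get
$$\Delta a+\frac{a^2}2\le\theta\bar u\,R_+(Fa_l)(-x)+R_+(Fb_l)(x)+J.$$
We have $R_+(FG')(x)=\bar u$ and $\bar u(1+\theta u)=\Delta G'$. Since $1+\theta u\le4$, it follows that
$$\Delta a+\frac{a^2}2\le\eta\Delta G'\Big(1-\tfrac14\mathbf E[B_l(X)\mid X>-x]\Big)+J.\tag{9}$$

*Step 2: the loose arcs.* Put $\zeta=s$ if $\theta<3$ and $\zeta=s\eta^{-1/2}$ if $\theta=3$. We claim that
$$J\lesssim s\eta G'^2+\zeta\eta\Delta G'.\tag{10}$$

First, $R_+Wb_l(x)\le s\int_{-x-s}^\infty\varphi b_l$. For $\theta<3$ this is $\lesssim s\eta F(-x)$. For $\theta=3$, (4) and $b_l\le\min(\eta G',G)$ give the bound $Cs\sqrt\eta\,F(-x)$. Since $F(-x)\le\Delta G'$, both bounds agree with (10).

Next suppose that $\theta<3$ or $|x|\ge2s$. Then $\varphi$ and $G'$ vary by bounded factors on $[-x-s,-x]$. Therefore
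$$R_0Wb_{l+1}(x)\lesssim s\eta\,\theta\varphi(-x)G'(-x)\le\frac{s\eta G'(x)}{\Delta(x)}\lesssim s\eta\,(G'^2+\Delta G').$$

It remains to treat $\theta=3$ and $|x|<2s$. Let $m=\sup_{|x|\le1}a_{l+1}$. On $[-2,1]$ we have $b_{l+1}\lesssim m+\eta$ by (6). Every interval of length $s$ has $X$-probability $\lesssim s^{1/3}$. So (9) gives
$$m^2\lesss\eta+s^{1/3}(m+\eta),$$
and hence $m\lesssim\eta^{1/3}$. For $|x|<2s$ we have $G'\gtrsim s^{-2/3}$, so
$$R_0Wb_{l+1}(x)\lesssim(s\eta)^{1/3}\lesssim s\eta G'^2.$$
This proves (10).

*Step 3: contraction.* Put $\omega=\eta G'/\Delta$ and divide (9) by $\eta\Delta G'$. If $A_{l+1}(x)\le1/2$, the quadratic term contributes at least $\omega/8$. For large $C_1$, the first term of (10) contributes at most $\omega/16$. Consequently
$$A_{l+1}(x)\ge\min\Big\{\tfrac12,\ \tfrac14\mathbf E[B_l(X)\mid X>-x]+\frac{\omega(x)}{16}-C\zeta\Big\}.\tag{11}$$

Put $g=\eta^{1/\mu}$, so that $\zeta\lesssim g/C_1$. We have
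$$\int_0^\infty\varphi\min(1,\omega)\gtrsim g.$$
For $\theta<3$ this holds because $\omega\asymp\eta$ on $(0,\infty)$. For $\theta=3$ it holds because $\omega\asymp\eta(1/3-u)^{-4}$ there. We now obtain, in turn:

1. $\int_0^\infty\varphi A_{i+1}\gtrsim g$, by (11).
2. $B_{i+2}(x)\gtrsim g$ for $x\ge1$, by (8), since $\kappa\gtrsim1$ there.
3. $A_{i+3}(x)\gtrsim g$ for all $x$, by (11), since $\mathbf P(X>1\mid X>-x)\ge F(1)$.
4. $B_{i+4}(x)\gtrsim g$ for all $x$, by (8).

This proves (7). ■

*Proof of Theorem 3.1(a).* The set $D=M\otimes M'$ is a union of disjoint directed two-way infinite paths. We must bound the density of its active arcs. That density is at most $2$, so we may assume that $\operatorname{ex}(M')$ is small.

*Case $\theta\le3$.* By (5), the arcs of $D$ that are not cheap have density at most $\operatorname{ex}(M')/s$. Discard each of them together with the next $j$ active arcs of its path.

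The tail of every remaining active arc has level $j$. The only possible exceptions are the first $j$ active arcs of a two-way infinite path, and these have density zero by mass transport.

By Lemma 3.1, the tight active arcs whose tail has level $j$ have density
$$\int\varphi\,(a_j+b_j)\,\kappa\le2\eta_j.$$
The cheap loose active arcs have density at most $s$. Take $s=j^{-\mu}$. By Lemma 4.1 the required density is
$$\lesssim j^{-\mu}+j^{\mu+1}\operatorname{ex}(M').$$
Optimizing over $j$ gives the exponent $\mu/(2\mu+1)=1/\nu$.

*Case $\theta>3$.* Let $N(v)$ be the length of the tight path from $v$ to label $0$. From a positive label the chain reaches $0$ in one step with probability $\gtrsim1$. A negative label is always followed by a positive one. So $N$ has an exponential tail, uniformly in the starting label.

The increments of $N$ along $D$ have mean zero by mass transport. Every tight arc leaving a nonzero label decreases $N$ by one, and the other tight arcs are free and preserve $N$. Hence the required density is at most
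$$\big\langle\mathbf 1_{D\cap\mathrm{loose}}(1+N(\mathrm{head}))\big\rangle\le\frac{\operatorname{ex}(M')}s+\big\langle\mathbf 1_{\mathrm{loose}}(1+N(\mathrm{head})-r/s)^+\big\rangle.$$

Both label laws have bounded densities away from their atoms. A free edge joining two labels $0$ is not loose. So by Lemma 3.1(a), the loose arcs with $r\le h$ and $N(\mathrm{head})=l$ have density $\lesssim he^{-l/C}$. The last term of the display is therefore $\lesssim s$. Optimizing over $s$ gives the exponent $1/2$. ■

## 5. Lower bounds

We now prove Theorem 3.1(b).

### 5.1. The case θ > 3

Divide $(0,\infty)$ into intervals of length $h=\lambda/2$. Resample each positive cost uniformly within its interval. The new costs $\xi'$ are exchangeable with $\xi$. Let $M'$ be the matching of Section 3 for $\xi'$.

Let $\operatorname{mid}(\xi)$ be the midpoint of the interval containing $\xi$. By symmetry,
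$$\operatorname{ex}(M')=\langle(\xi'-\xi)\mathbf 1_M\rangle=\int_0^\infty(\operatorname{mid}(\xi)-\xi)\,\mathbf P(X+X'>\xi)\,d\xi=:\beta.$$
Every interval contributes a nonnegative amount, and $X+X'$ has density $\gtrsim1$ on $[1,2]$. So $\beta\gtrsim h^2$.

The sets $M^+$ and $M'^+$ have equal densities, whence
$$2\beta=\langle(\xi'-\xi)(\mathbf 1_M-\mathbf 1_{M'})\rangle\le2h\langle\mathbf 1_{M^+\setminus M'}\rangle.$$
Thus $\operatorname{gain}_\lambda(M')\ge\lambda\beta/h-\beta=\beta\gtrsim\lambda^2$.

### 5.2. Blocks and links

From now on in this section $\theta\le3$, and the vertices carry independent auxiliary random variables. We join long tight paths by a few cheap loose arcs.

A *system of blocks* is a family of disjoint finite tight subtrees, of density $w$, selected by a rule that looks only at the labelled tight component. We require three properties.

1. Each block has $m_1$ *entry* columns and $m_2$ *exit* rows. Every entry is joined to every exit by a directed tight path in the block containing at least $j$ edges of $M^+$.
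2. Each block has an entry class and an exit class in $\{1,\dots,N\}$. For a typical block, each of the two classes is uniformly distributed.
3. Certain loose arcs from exits to entries of the same class are *links*. They satisfy $r\le s$. For each such exit and entry, the costs that give a link form a set of the same $\rho$-measure $\tau$.

**LEMMA 5.1** *If $\Lambda=\tau m_1m_2w/N\ge2$ and $\lambda\ge2s/j$, then some plan has gain $\gtrsim\lambda jw$.*

*Proof.* Root the tree at a typical block. By Lemma 3.1(a), deleting a link leaves two independent labelled trees and does not change their blocks.

Transport this identity from the entries and exits to their block. It becomes Mecke's equation for the links at the root block, each marked by the tree beyond it. This equation characterizes the Poisson process (Last and Penrose, 2018, Theorem 4.1).

Thus, given the tight component of the root block, the outgoing and incoming links are independent Poisson processes. Their means are $m_2\tau\cdot m_1w/N$ and $m_1\tau\cdot m_2w/N$, both equal to $\Lambda$. Each link leads to an independent tree rooted at a typical block of the appropriate class. Hence the component of the root block in the digraph of links is the Galton–Watson tree with independent Poisson$(\Lambda)$ indegrees and outdegrees.

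This tree is the local limit of the random digraph on $n$ vertices with arc probability $\Lambda/n$. For $\Lambda\ge2$, that digraph w.h.p. contains a directed path through at least $c_0n$ vertices, where $c_0>0$ is absolute (Ajtai, Komlós and Szemerédi, 1981). Take a subsequential local limit of the path, and then its conditional expectation given the tree. We obtain a circulation on the links. The flow through each block is at most $1$ and has mean at least $c_0$.

Route this flow inside each block from entries to exits. Subtract it from $\mathbf 1_M$ on $M$, and add it on the other edges. The result is a plan. Each unit of flow through a block removes at least $j$ units of $M^+$, and by (5) costs at most $s$. The gain is at least $c_0w(\lambda j-s)$. ■

### 5.3. An embedded branching process

Call an arc of $M$ a *node* if both its labels are positive. Nodes are active and have positive density.

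By Lemma 3.1, the tail label of a typical node has density proportional to $F$ on $(0,\infty)$. Independently, its head label has the law of $X$ given $X>0$. These laws are the same whenever a node is met in the backward or the forward exploration, respectively.

Every active step of the forward chain lands above $1$ with probability at least $F(1)$. From there a node follows within two steps with probability $\gtrsim1$. Hence the nodes cut a tight path into independent identically distributed *excursions*, each with a bounded expected number of active arcs.

The *parent* of a node is the next node on its tight path. The descendants of a typical node form a Galton–Watson tree. Its offspring number $Z$ has mean $1$ by mass transport. The successive excursions above the node, with the branches entering them, are independent of each other and of its descendants.

Delete the tight arc leaving the head of each node. Each remaining tight component contains one node and is called its *cell*. Cells are finite by mass transport. Every block below is the union of the cells of a set of nodes, so disjoint sets of nodes give disjoint blocks.

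We need one estimate. Given the labels on the excursion from a node to its parent,
$$\mathbf E[\text{number of siblings of the node}]\lesssim\sum_zG'(z),\tag{12}$$
where $z$ runs over the labels of the columns of the excursion.

To prove it, explore tight arcs backwards and stop at nodes. Let $n_c(z)$ and $n_r(y)/G(y)$ be the expected numbers of nodes found from a column and from a row. They are the minimal nonnegative solution of
$$n_c=(R_0+R_+)(Fn_r),\qquad n_r=(R_0+R_+)(Fn_c),$$
modified as follows: for $y>0$, the part $\int_0^\infty Fn_c$ of the second equation is replaced by $\int_0^\infty F$. By (2), the function $G'\cdot F(0)^{-1}\int_0^\infty F$ solves both equations. This proves (12).

### 5.4. The case θ < 3

Here $G'$ is bounded and $\kappa\gtrsim1$. By (12) the mean number of siblings, which equals $\mathbf EZ(Z-1)$, is finite. It is positive because $\mathbf P(Z=0)>0$.

Let $j$ be large. Call a node *big* if it has at least $j^2$ descendants, itself included. For a critical process with finite positive variance, the total progeny is at least $l$ with probability $\asymp l^{-1/2}$ (see Kolchin, 1986). So a node is big with probability $v\asymp1/j$.

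A node is big and has no big child with probability
$$\mathbf E(1-v)^Z-1+v\ge\mathbf P(Z\ge2)\,v^2.$$
Independently, none of its next $2j$ ancestors has a second big child with probability at least $(1-Cv)^{2j}\gtrsim1$.

When both events occur, form a block from the node, its descendants and these ancestors. Such blocks are disjoint and have density $w\gtrsim j^{-2}$. The entries are the tails of $j^2$ descendants. The exits are the heads of the last $j$ ancestors.

Take $N=1$, and let all loose arcs from exits to entries with $r\le s$ be links. The labels involved are positive, so $\tau=s$ and $\Lambda\gtrsim sj$. Lemma 5.1 applies with $s=C/j$ and a suitable $j\asymp\lambda^{-1/2}$. The gain is $\gtrsim\lambda/j\asymp\lambda^{3/2}$.

### 5.5. The case θ = 3

Let $j$ be large and put $I=(j^{-3},2j^{-3})$. On $\pm I$ we have
$$\Delta\asymp\kappa\asymp j^{-2},\qquad\varphi\asymp G'\asymp j^2.$$

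*Sources.* Explore only free tight arcs backwards from a column of label $z\in I$. All columns found have label $z$. By Lemma 3.1(c) they form a Galton–Watson tree with Poisson offspring of mean $m=1-\Delta(z)$. Its size equals $l$ with probability
$$\frac{e^{-ml}(ml)^{l-1}}{l!}\asymp l^{-3/2}(me^{1-m})^l.$$
So the size is at least $j^4$ with probability $\asymp j^{-2}$.

Call a node a *source* if its tail has label $z\in I$ and this event occurs. A typical node is a source with label in $dz$ with probability $\asymp j^{-2}dz$.

Mark each source independently with a small constant probability $\epsilon$. Call a node *tainted* if it has a marked descendant within $2j$ generations, itself included. Since $\mathbf EZ=1$, this has probability $v\lesssim\epsilon j^{-4}$.

*Clean excursions.* The excursion from a node to its parent is *clean* if the parent is unmarked and no sibling of the node is tainted. We claim that
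$$\mathbf P(\text{not clean})\lesssim1/j.\tag{13}$$

Split the excursion at its active arcs into runs of free arcs. The expected number of runs is bounded. Given the past, the first label of a run has density $\lesssim\varphi$ on $[-1,1]$.

A run starting at $x$ has $\lesssim1/\Delta(x)$ columns on average, each with $G'\le1/\Delta(x)$. By (12), it produces a tainted sibling with probability $\lesssim\min(1,v/\Delta(x)^2)$. By (4), the total probability of a tainted sibling is $\lesssim v^{1/4}\lesssim1/j$.

A marked parent requires a run with labels in $\pm I$, which also has probability $\lesssim1/j$. This proves (13).

*Long excursions.* An excursion is *long* if its first arc is active, ends at a column of label $z\in I$, and is followed by at least $2j^2$ free arcs. It then contains $j^2$ rows of label $-z$. By Lemma 3.1(b), it is long with label in $dz$ with probability $\asymp j^2dz$.

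Condition on this event and on $z$. The long run produces a tainted sibling with probability $\lesssim vj^4\lesssim\epsilon$. The later runs do so with probability $\lesssim1/j$. The parent is marked with probability at most $\epsilon$. We can therefore fix $\epsilon$ so that
$$\mathbf P(\text{long and clean, with label in }dz)\gtrsim j^2dz.\tag{14}$$

*Blocks.* Let $e_0$ be a marked source of label $z_1$, with ancestors $e_1,e_2,\dots$. Let $l$ be the first index above $j$ for which the $l$th excursion is long, and let $z_2$ be its label. If $l\le2j$ and the first $l$ excursions are clean, form a block from $e_0,\dots,e_l$.

These blocks are disjoint. Indeed, consider the first common node of two of them. Either it is the marked source of one and a later node of the other, or it is entered from two tainted children. Both cases contradict cleanness.

By independence, (13) and (14), the density of blocks with labels in $dz_1\,dz_2$ is
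$$\gtrsim j^{-2}dz_1\cdot j\,(1-C/j)^{2j}\cdot j^2dz_2\asymp j\,dz_1dz_2.$$
Discard blocks at random so that this density is constant on $I\times I$ and still of order $j$.

*Links.* Split $I$ into $N$ equal intervals. Keep a block if $z_1$ lies in the left half of its interval and $z_2$ lies in the right half of its interval. These intervals are its entry and exit classes. Both classes are uniform, and $w\asymp j^{-5}$.

The entries are $j^4$ columns of label $z_1$ from the free tree of the source. The exits are $j^2$ rows of label $-z_2$ from the long excursion.

A free edge from an exit to an entry of the same class has $0<r<j^{-3}/N$. Let all such edges be links. Then $\tau=3$ and $\Lambda\asymp j/N$. So we can choose $N\asymp j$ with $\Lambda\ge2$, and then $s\asymp j^{-4}$.

Lemma 5.1 applies with a suitable $j\asymp\lambda^{-1/5}$. The gain is $\gtrsim\lambda j^{-4}\asymp\lambda^{9/5}$. This completes the proof of Theorem 3.1. ■

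## 6. Finite problems and lexicographically optimal solutions

**LEMMA 6.1** *There is $h_0>0$ such that w.h.p. the following holds for all $h\le h_0$. Every matching with at most $hn$ uncovered rows can be made perfect by deleting some edges and adding at most $3hn$ edges of total weight at most $9h^{1/3}n$.*

*Proof.* For $1\le l\le h_0n$ put $H=(n/l)^{2/3}$ and $m=\lceil\sqrt{ln}\,\rceil$, and consider the edges of weight at most $H$. W.h.p. two properties hold for all $l$:

- any $l$ rows, and any $l$ columns, have at least $2m$ neighbours;
- any $m$ rows and $m$ columns span an edge.

Indeed, for small $h_0$ the failure probabilities are at most $2(en/l)^le^{-lH/16}$ and $(en/m)^{2m}e^{-m^2H/n}$. Their sums over $l$ tend to zero.

Suppose that $l$ rows are uncovered and that no edge joins two uncovered vertices. Choose $m$ matched edges whose columns are adjacent to uncovered rows. Choose $m$ other matched edges whose rows are adjacent to uncovered columns. Some edge joins a row of the first group to a column of the second.

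In every case we obtain an augmenting path with at most three new edges. Summing $3(n/l)^{2/3}$ over $l\le hn$ finishes the proof. ■

For $t\in T$, let $t^+$ be the set of its active edges, and put $\operatorname{ex}(t)=\xi(t)/n-L$. Terms $o(1)$ tend to zero in probability, uniformly in the solutions involved.

**LEMMA 6.2** *Fix $\theta>0$.*

*(a) $\min_t\operatorname{ex}(t)=o(1)$.*

*(b) For all $t,t'\in T$,*
$$|t^+\otimes t'^+|/n\lesssim|\operatorname{ex}(t)|^{1/\nu}+|\operatorname{ex}(t')|^{1/\nu}+o(1).$$

*(c) Let $\operatorname{ex}(t^0)=o(1)$. For fixed $B>0$,*
$$\frac1n\sum_{e\in t^0}(\xi(e)-B)^+\lesssim e^{-B/2}+o(1).$$
*For fixed small $\lambda$, w.h.p. some $t\in T$ satisfies*
$$\lambda|t^{0+}\setminus t|/n-\operatorname{ex}(t)\gtrsim\lambda^\gamma.$$

*Proof.* Empirical local statistics of $(K_{n,n},c)$ converge in probability. So conditioning on events of probability bounded away from zero does not change the local limit.

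Under such conditioning, solutions with bounded $\xi(t)/n$ have subsequential joint local limits. These limits are unimodular perfect matchings, and by Fatou's lemma the cost does not increase. Adjoin the labels and $M$ conditionally independently given the weights.

A violation of $\min_t\operatorname{ex}(t)\ge-o(1)$ would now contradict (5). For (b), first restrict the two excesses to short intervals. A violation then contradicts Theorem 3.1(a) and the triangle inequality.

Theorem 3.1(a), applied to a conditionally independent copy of $M$, shows that $M^+$ is a function of the weights. If $\operatorname{ex}(t^0)=o(1)$, it also shows that $t^{0+}$ converges locally to $M^+$. The total cost converges too. Hence the sum in (c) converges to $\langle(\xi-B)^+\mathbf 1_M\rangle\lesssim e^{-B/2}$.

It remains to realize a plan $\pi$ of finite cost. Replace $\pi$ by its conditional expectation given the weights. This preserves its cost and its gain.

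Given $h>0$, approximate $\pi$ and $\mathbf 1_{M^+}$ within $h$ in the norm $\langle(1+\xi)|\cdot|\rangle$. Use $[0,1]$-valued continuous local functions $\tilde\pi$ and $\tilde m$ supported on bounded weights, and evaluate them on $K_{n,n}$. After scaling down at overloaded vertices, $\tilde\pi$ is w.h.p. a fractional matching of size at least $(1-O(h))n$. Its $(\xi+\lambda\tilde m)$-cost is at most
$$n\big(\langle(\xi+\lambda\mathbf 1_{M^+})\pi\rangle+O(h)\big).$$

Write it as a convex combination of matchings. Choose one that minimizes this cost plus $h^{-1/2}$ times the number of uncovered rows. It has $O(\sqrt h\,n)$ uncovered rows and exceeds the displayed cost by $O(\sqrt h\,n)$. Complete it by Lemma 6.1, and take $h$ small.

With $\pi=\mathbf 1_M$ and $\lambda=0$ this proves the remaining half of (a). For (c), take the plan of Theorem 3.1(b) and use $\sum_e|\mathbf 1_{t^{0+}}(e)-\tilde m(e)|\le(h+o(1))n$. ■

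*Proof of Theorem 2.1.* We use the standard identity (see Punnen and Aneja, 1996)
$$f(c,t)=\min_\tau\Big(k\tau+\sum_{e\in t}(c(e)-\tau)^+\Big).\tag{15}$$
The minimum is attained at the $k$th largest weight $\tau(t)$ of $t$. Uniformly over intervals $I$ in a bounded range, the number of edges with weight in $I$ is $(|I|+o(1))n$.

*The threshold.* By (5), $L(\tau)$ is the minimum cost of a plan at threshold $\tau$, so $L$ is $1$-Lipschitz. Using the matching for $\tau$ at another threshold $\tau'$ gives
$$L(\tau')\le L(\tau)-(\tau'-\tau)\Phi(\tau)+(\tau'-\tau)^2.$$
Hence $L'=-\Phi$. By Lemma 2.1, the function $\alpha\tau+L(\tau)$ has its minimum at $\theta=\Phi^{-1}(\alpha)$. On bounded intervals it exceeds the minimum by $\gtrsim(\tau-\theta)^2$.

By the Lipschitz property, the convergence in Lemma 6.2(a) is uniform over bounded sets of thresholds. Therefore (15) gives
$$f(c,t^0)/n=\alpha\theta+L(\theta)+o(1).\tag{16}$$
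It also gives $(\tau(t)-\theta)^2\lesssim\sigma(t)+o(1)$ whenever $\sigma(t)\le1$.

Replacing $\tau(t)$ by $\theta$ in (15) increases the expression by at most $n(\tau(t)-\theta)^2+o(n)$. Thus $\operatorname{ex}(t)\lesssim\sigma(t)+o(1)$ for these $t$. Moreover,
$$|q(t)\otimes t^+|\le n|\tau(t)-\theta|+o(n).$$
In particular, $\operatorname{ex}(t^0)=o(1)$ and $|q(t^0)\otimes t^{0+}|=o(n)$.

Since $\nu\ge2$, Lemma 6.2(b) yields
$$|q(t)\otimes q(t^0)|/n\lesssim\sigma(t)^{1/\nu}+o(1).\tag{17}$$
For $\sigma(t)>1$ this is trivial. By (15) and (16) we always have $\sigma(t)\le\operatorname{ex}(t)+o(1)$. So Lemma 6.2(c) gives a solution $t$ with
$$\lambda|q(t^0)\setminus t|/n-\sigma(t)\gtrsim\lambda^\gamma.\tag{18}$$
The choice of the optimum $t^0$ was arbitrary, so these statements hold for all optima simultaneously.

*The function $\mathcal E$.* The lower bound is (17). The solution in (18) has $|q(t^0)\setminus t|\gtrsim\lambda^{\gamma-1}n$. By (17) it satisfies $\sigma(t)\lesssim\lambda\sigma(t)^{1/\nu}+o(1)$, so $\sigma(t)\lesssim\lambda^\gamma$. Taking $\lambda^{\gamma-1}\asymp d$ gives the upper bound.

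*Lower bounds for $S$ and $A$.* By (16), all denominators in the relative errors have order $n$. Raise the weights of $q(t^0)$ by $\lambda$. The criterion increases by $k\lambda$ at $t^0$, and by at most $\lambda|q(t^0)\cap t|$ at $t$. Apply (18) with $\lambda=p$ for $S$, and with $\lambda=\delta\theta/2$ for $A$.

*Upper bound for $S$.* Let $q'$ be the set of the $k$ heaviest edges of $t^0$ under $c'$. Then
$$f(c',t^0)-f(c',t)\le c'(q')-c'(q(t))\le-n\sigma(t)+\sum_{e\in q'\otimes q(t)}|c'(e)-c(e)|.\tag{19}$$
The edges of $q'\otimes q(t^0)$ have weights within $2p$ of $\tau(t^0)$. By (17), the right side of (19), divided by $n$, is at most
$$-\sigma(t)+Cp\big(\sigma(t)^{1/\nu}+p\big)+o(1)\lesssim p^\gamma.$$

*Upper bound for $A$.* Now $c(q'\otimes q(t^0))\lesssim\delta n$, and
$$c(q(t^0)\otimes q(t))=2c(q(t^0)\setminus q(t))+n\sigma(t).$$
Apply Lemma 6.2(c) with $B=2\ln(1/\delta)$, together with (17). The right side of (19), divided by $n$, is at most
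$$-(1-\delta)\sigma(t)+C\delta B\,\sigma(t)^{1/\nu}+C\delta^2+o(1)\lesssim(\delta B)^\gamma.\qquad■$$

Finally, consider a fixed number $m$ of Σ-MINMAX criteria with independent weights as above and parameters $\alpha_1,\dots,\alpha_m\in(0,1)$. The lexicographic functions $S_L$ and $A_L$ of Libura and Nikulin (2004) maximize the smallest of the $m$ relative errors.

**THEOREM 6.1** *For small fixed $p$ and $\delta$, w.h.p. every lexicographic optimum with leading criterion $i$ has $S_L$ and $A_L$ within the bounds given for $S$ and $A$ in Theorem 2.1, with $\alpha=\alpha_i$.*

*Proof.* The criteria are perturbed independently, so $S_L$ and $A_L$ are the minima of the corresponding scalar functions.

Almost surely, all optima of criterion $i$ have the same set of $\lfloor\alpha_in\rfloor$ heaviest edges. This set is independent of the other weights. Every other criterion therefore has value of order $n^2$ at these solutions, while its minimum has order $n$. So the minima defining $S_L$ and $A_L$ are attained at $i$. ■

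## 7. Examples

Formula (1) gives the following representatives of the three regimes. The last row corresponds to $v_+-v_-=2$.

| Threshold $\theta$ | Proportion $\alpha$ | Order of $S(t^0,p)$ | Order of $\mathcal E(t^0,d)$ |
|---|---|---|---|
| $1$ | $2-2\ln2\approx0.614$ | $p^{3/2}$ | $d^3$ |
| $3$ | $2-\frac83\ln2\approx0.152$ | $p^{9/5}$ | $d^{9/4}$ |
| $\approx3.350$ | $\approx0.099$ | $p^2$ | $d^2$ |

In each row the stability radius tends to zero in probability, because $S(t^0,p)>0$ w.h.p. for every fixed $p>0$. The stability function separates the three cases. For small data errors, an assignment minimizing its heaviest tenth loses an amount of smaller order than one minimizing its heaviest half.

## 8. Conclusions

In the random assignment problem, the robustness of a Σ-MINMAX optimum changes abruptly at $k/n=2-\frac83\ln2$. The two exponents proposed by Aldous and Percus as marks of different kinds of problem both occur in this one polynomially solvable family. A third exponent occurs between them.

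We have not determined the constants in Theorem 2.1, or whether the logarithm in the bound for the accuracy function is needed. The corresponding questions for tours and for Pareto optima of several Σ-MINMAX criteria are not settled here.

## References

AJTAI, M., KOMLÓS, J. and SZEMERÉDI, E. (1981) The longest path in a random graph. *Combinatorica* **1**, 1–12.

ALDOUS, D. (1992) Asymptotics in the random assignment problem. *Probability Theory and Related Fields* **93**, 507–534.

ALDOUS, D. (2001) The ζ(2) limit in the random assignment problem. *Random Structures and Algorithms* **18**, 381–418.

ALDOUS, D., BORDENAVE, C. and LELARGE, M. (2008) Near-minimal spanning trees: a scaling exponent in probability models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **44**, 962–976.

ALDOUS, D. and LYONS, R. (2007) Processes on unimodular random networks. *Electronic Journal of Probability* **12**, 1454–1508.

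ALDOUS, D. and PERCUS, A.G. (2003) Scaling and universality in continuous length combinatorial optimization. *Proceedings of the National Academy of Sciences USA* **100**, 11211–11215.

ALDOUS, D. and STEELE, J.M. (2004) The objective method: probabilistic combinatorial optimization and local weak convergence. In: *Probability on Discrete Structures.* Springer, Berlin, 1–72.

CHATTERJEE, S. and RAY, S. (2024) On the stability of solutions to random optimization problems under small perturbations. arXiv:2410.21513.

FRIEDLANDER, M.P. (2026) Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.

FRIEZE, A. and PITTEL, B. (2004) Perfect matchings in random graphs with prescribed minimal degree. In: *Mathematics and Computer Science III.* Birkhäuser, Basel, 95–132.

KARP, R.M. and SIPSER, M. (1981) Maximum matchings in sparse random graphs. *Proceedings of the 22nd Symposium on Foundations of Computer Science*, 364–375.

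KOLCHIN, V.F. (1986) *Random Mappings.* Optimization Software, New York.

LAST, G. and PENROSE, M. (2018) *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

LIBURA, M. (1999) On accuracy of solutions for discrete optimization problems with perturbed coefficients of the objective function. *Annals of Operations Research* **86**, 53–62.

LIBURA, M. and NIKULIN, YU. (2004) Stability and accuracy functions in multicriteria combinatorial optimization problem with Σ-MINMAX and Σ-MINMIN partial criteria. *Control and Cybernetics* **33** (3).

MORDANT, G. (2026) A central limit theorem for the random assignment problem. arXiv:2608.05123.

PUNNEN, A.P. and ANEJA, Y.P. (1996) On k-sum optimization. *Operations Research Letters* **18**, 233–236.

WÄSTLUND, J. (2012) Replica symmetry of the minimum matching. *Annals of Mathematics* **175**, 1061–1091.
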